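\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Csrc}{C_{\rm src}}
\newcommand{\Cmac}{C_{\rm mac}}

\begin{document}

\title{Secrecy capacity of two classes of Gaussian orthogonal relay eavesdropper channels with a limited source-relay link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian relay channel is studied in which the source reaches the relay on an orthogonal link and an eavesdropper overhears only the channel from the source and relay to the destination. Two capacity results are obtained that do not require the source and relay to be clustered.

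The first is the exact secrecy capacity with a noiseless relay-destination link. It holds when the source-relay signal-to-noise ratio (SNR) is at least $1/3$, provided that either the source is heard at least as well by the destination as by the eavesdropper, or the relay power exceeds an explicit threshold. The optimal relay decodes one layer of its received signal and amplifies the other into a jamming signal that is negatively correlated with the source.

The second concerns a relay-destination link of finite gain at high SNR, with a source-relay SNR growing at least as a fixed positive power of the SNR. For almost all gains whose cross ratio is negative and exceeds an explicit bound in magnitude, the secrecy capacity is determined to within a vanishing gap. When the cut at the source is the smaller of the two cuts, the capacity equals their average.
\end{abstract}

\section{Introduction}

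A relay can protect a message from an eavesdropper in two ways. It can carry part of the message, or it can interfere with the eavesdropper. Lai and El Gamal \cite{LE} introduced both roles when they added a relay to the wiretap channel of \cite{Wyner,CK}. How the roles should be combined is a basic question about their model.

A natural setting for this question is the relay channel with orthogonal components, whose capacity without secrecy is the minimum of two cut values \cite{EZ}. Aggarwal, Sankar, Calderbank and Poor \cite{ASCP} added an eavesdropper to that channel. For the Gaussian model they obtained one outer bound by making the source-relay link noiseless. Partial decode-and-forward (PDF) meets this bound when the source and relay are clustered and their link is not overheard. They left open the other bound, in which the relay-destination link is made noiseless.

Most later work concerns a \emph{deaf} relay, which does not hear the source. For that case, an outer bound in which the destination knows the relay's signal appears in \cite{Tang}. Noise forwarding (NF) is stated to be optimal for a deaf relay in \cite[Theorem 7]{ASCP}, but this cannot hold in general. The rate given there is bounded in the powers, whereas structured jamming gives unbounded rates \cite{HY} and attains the optimal $1/2$ secure degree of freedom for almost all gains \cite{XU}. Generalized degrees of freedom and constant-gap results for parts of the deaf model are in \cite{CG,FW}. For relays fed by noiseless links of finite rate, the secure degrees of freedom were found in \cite{LZK}, which determines the capacity up to $o(\log \mathrm{SNR})$.

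In this paper, we consider a relay that hears the source over a Gaussian link that is not overheard. We first treat the open problem of \cite{ASCP}. Under the gain condition (\ref{cond}) below, we prove an outer bound for the noiseless relay-destination link, and we show that it is the capacity whenever the source-relay SNR is at least $1/3$. It is then also the limit of the secrecy capacity as the relay-destination gain grows. The optimal scheme uses the noise of the source-relay link as a resource. The relay amplifies a noisy copy of the source's next transmission, so that one signal both jams the eavesdropper and cancels part of what it hears.

We then keep the relay-destination gain finite and let the powers grow, with the source-relay SNR growing at least polynomially. For almost all gains in the class of Theorem \ref{th:avg}, which requires a negative cross ratio, we determine the secrecy capacity including its constant term. The cut at the source is not an outer bound here. Structured jamming recovers exactly half of its shortfall relative to the cut at the destination.

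Several of our tools have known antecedents. For equal noise variances, the functional in Lemma \ref{le:ext} is the dependence balance functional of \cite{HW}, and Gaussian extremality for functionals of this kind is proved by rotation arguments in \cite{SGK,GK}. We give a direct proof with an explicit optimality criterion, using the I-MMSE identity \cite{GSV} and a martingale argument in the spirit of \cite{EM}. The high-SNR converse sharpens the two-inequality argument of \cite{XU}. The matching scheme uses real interference alignment \cite{Mot,XU}, combines it with beamforming as in \cite{LZK}, and uses binning in the manner of \cite{YAG}. Its new feature is a layering that loses no constant.

The paper is organized as follows. Section \ref{sec:model} gives the model. Section \ref{sec:inf} treats the noiseless relay-destination link, and Section \ref{sec:fin} the link of finite gain. Section \ref{sec:ex} contains examples, and Section \ref{sec:con} concludes.

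\section{Channel Model and Preliminaries}\label{sec:model}

\subsection{Gaussian Model}

We consider Case 2 of the Gaussian model in \cite{ASCP}. The source has power $P_R$ on the link to the relay and $P_D$ on the second channel, and the relay has power $P_2$. The real gain from node $k$ to node $m$ is $h_{k,m}$, and all noises have unit variance. We assume that $h_{s,d},h_{s,e},h_{r,e},P_D,P_2$ are nonzero. After scaling the inputs and the eavesdropper's output, the relay, destination and eavesdropper receive
\begin{equation}\label{model}
Y_1=X_R+N_1,\qquad Y=X+aJ+N,\qquad Z=X+J+\sqrt{\nu}\,N_e .
\end{equation}
The noises are independent standard Gaussian. The source inputs $X_R,X$ and the relay input $J$ have expected average powers at most $S,P,Q$, respectively, where
\[
a=\frac{h_{r,d}h_{s,e}}{h_{s,d}h_{r,e}},\quad \nu=\frac{h_{s,d}^2}{h_{s,e}^2},\quad
S=h_{s,r}^2P_R,\quad P=h_{s,d}^2P_D,\quad Q=\nu h_{r,e}^2P_2 .
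\]
We call $a$ the \emph{cross ratio}. The gains are known to all nodes.

In a code of length $n$ and rate $R$, the source maps a uniform message $W$ stochastically to its inputs. The relay's input at each time is a function of its past observations and of private randomness $\omega$. The source and relay share no randomness. A rate is achievable if the error probability and $\frac1nI(W;Z^n)$ can both be made to vanish. The secrecy capacity $C_s$ is the supremum of achievable rates.

\begin{definition}
The channel has a \emph{noiseless relay-destination link} if the destination is also given $B=(Y_1^n,\omega)$. Its secrecy capacity is denoted by $C_s^\infty$.
\end{definition}

Since $B$ determines $J^n$, the destination then effectively observes $B$ and $U=X+N$. Hence $C_s^\infty$ does not depend on $a$, and $C_s\le C_s^\infty$.

\subsection{Preliminaries}

Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $C_0=C(S)$. In converse proofs, signals are vectors of length $n$, and $A=(W,X_R,X)$ collects the source's variables. The \emph{Gram matrix} of a pair of random vectors $(\xi_1,\xi_2)$ is the $2\times2$ matrix with entries $E\langle\xi_i,\xi_j\rangle$. We write $\one=(1,1)^T$ and $\mmse(\xi|\cdot)=E\|\xi-E[\xi|\cdot]\|^2$. We use the following known results.

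\begin{proposition}[\cite{GSV}]\label{pr:immse}
If $E\|\xi\|^2<\infty$ and $\beta_t$ is an independent standard Brownian motion, then $I(\xi;\tau\xi+\beta_\tau)=\frac12\int_0^\tau\mmse(\xi|t\xi+\beta_t)\,dt$.
\end{proposition}

\begin{proposition}[\cite{CK,BB}]\label{pr:ck}
On a memoryless channel $V\to(Y,Z)$, randomly binned codebooks drawn i.i.d.\ from $p(v)$ achieve every secrecy rate below $I(V;Y)-I(V;Z)$.
\end{proposition}

\section{Noiseless Relay-Destination Link: Outer and Inner Bounds}\label{sec:inf}

The results of this section are expressed through
\begin{equation}\label{f}
f(r)=\frac12\log\frac{\big(1+P(1-r^2)\big)\big(\nu+Q(1-r^2)\big)}{\nu+P+Q-2r\sqrt{PQ}},\qquad 0\le r\le1 .
\end{equation}
The two theorems of this section assume that
\begin{equation}\label{cond}
\nu\ge1\qquad\text{or}\qquad \nu<1\ \text{ and }\ \sqrt Q\ge1+\sqrt{1-\nu}.
\end{equation}
Thus there is no restriction on the powers if $|h_{s,e}|\le|h_{s,d}|$, and $Q\ge4$ suffices for every $\nu$.

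\subsection{Outer Bound}

We first separate the source-relay link from the second channel.

\begin{lemma}\label{le:red}
Let $O=X+J/m+\sqrt\mu\,N'$, where $m,\mu\ge1$ and $N'$ is standard Gaussian and independent of $(A,B)$. Every sequence of codes with vanishing error probability, even with a noiseless relay-destination link, satisfies
\begin{equation}\label{red}
nR\le nC_0+I(X;U|J)-I(A;O)+I(W;O)+o(n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
No term in (\ref{red}) depends on the joint law of $N$ and $N'$. We may therefore take $O$ to be $U+J/m$ plus independent noise of variance $\mu-1$, so that $A\to(B,U)\to O$ is a Markov chain. Then
\begin{align}
I(W;B,U)-I(W;O)&=I(W;B,U|O)\le I(A;B,U|O)\nonumber\\
&=I(A;B)+I(A;U|B)-I(A;O).\label{red2}
\end{align}
Here $I(A;B)\le nC_0$ and $I(A;U|B)\le h(U|J)-h(N)=I(X;U|J)$. Fano's inequality completes the proof.
\end{IEEEproof}

This leads to the functional
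\[
\Phi_\nu(X,J)=I(X;X+N|J)-I(X;X+J+\sqrt\nu N_e),
\]
in which $X$ and $J$ may be arbitrarily dependent. Let $g_\nu(K)$ be its value for a scalar Gaussian pair with covariance $K\succ0$:
\[
g_\nu(K)=\frac12\log\frac{(1+\operatorname{Var}(X|J))(\nu+\operatorname{Var}(J|X))}{\nu+\operatorname{Var}(X+J)} .
\]
Let $\Lambda_\nu(K)=2\nabla g_\nu(K)$. If $K_r$ has diagonal $(P,Q)$ and off-diagonal entry $-r\sqrt{PQ}$, then $g_\nu(K_r)=f(r)$.

The next lemma shows that a tangent plane of $g_\nu$ with positive semidefinite slope bounds $\Phi_\nu$ for all distributions and in all dimensions.

\begin{lemma}\label{le:ext}
Let $\nu\ge1$, $K\succ0$ and $\Lambda_\nu(K)\succeq0$. Every pair $(X,J)$ of random vectors in $\mathbb R^n$ with finite Gram matrix $\Sigma$ satisfies
\begin{equation}\label{ext}
\Phi_\nu(X,J)\le n\,g_\nu(K)+\tfrac12\tr\big(\Lambda_\nu(K)(\Sigma-nK)\big).
\end{equation}
\end{lemma}

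\begin{IEEEproof}
See Appendix \ref{ap:ext}.
\end{IEEEproof}

\begin{theorem}\label{th:out}
Under (\ref{cond}), every maximizer of $f$ lies in $(0,\frac12]$, and for all $S$ and $a$,
\begin{equation}\label{out}
C_s\le C_s^\infty\le C_0+\max_{0\le r\le1}f(r).
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $\nu\ge1$, we apply Lemmas \ref{le:red} and \ref{le:ext} at a maximizer of $f$. For $\nu<1$, we first give the eavesdropper an extra noisy observation of $X$. Its strength is chosen so that, for the optimal Gaussian inputs, the eavesdropper's sufficient statistic has the form required by Lemma \ref{le:red}. The details are in Appendix \ref{ap:out}.
\end{IEEEproof}

\subsection{Inner Bound and Capacity}

We divide the source-relay link into an analog layer of power $s$ and a digital layer.

\begin{lemma}\label{le:code}
Let $0\le s<S$. Let $(V,M,X,G)$ be random variables with $M$ finite-valued and $G$ standard Gaussian and independent of $M$. Let $J$ be a function of $M$, of $\sqrt s\,G+N_1$, and of independent relay randomness. If
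\[
EX^2<P,\qquad EJ^2<Q,\qquad H(M)<C_0-C(s),
\]
then $C_s\ge I(V;Y)-I(V;Z)$ and $C_s^\infty\ge I(V;M,J,U)-I(V;Z)$. For $s=0$, the same holds for blocks of channel uses and under time sharing, with the three constraints imposed on average.
\end{lemma}

\begin{IEEEproof}
The source selects a codeword from the codebook of Proposition \ref{pr:ck} and generates $(M,X,G)$ from it letter by letter. Averaged over codebooks, these sequences are i.i.d. One block in advance, the source compresses $M^n$ losslessly and encodes it with an independently drawn Gaussian codebook of power just below $S-s$. It sends this codeword plus $\sqrt s\,G^n$ to the relay.

Since $C(\frac{S-s}{1+s})=C_0-C(s)$, the relay decodes $M^n$ by treating the analog layer as noise. Subtracting the codeword leaves $\sqrt s\,G^n+N_1^n$. In the next block the source sends $X^n$ and the relay sends $J^n$. A node whose block would exceed its power constraint stays silent.

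Outside an event of vanishing probability, this reproduces the memoryless channel $V\to(Y,Z)$. Such an event changes the error probability by $o(1)$ and the equivocation by $o(n)$. The delay of one block is negligible over many blocks. The argument is unchanged for super-letters and for a fixed time-sharing schedule.
\end{IEEEproof}

\begin{theorem}\label{th:cap}
Under (\ref{cond}), for every $S\ge1/3$,
\begin{equation}\label{cap}
C_s^\infty=\lim_{|a|\to\infty}C_s=C(S)+\max_{0\le r\le1/2}f(r).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem \ref{th:out}. Let $r$ maximize $f$, and put $s=r^2/(1-r^2)\le1/3$. Choose
\[
X=\sqrt P\,G,\qquad J=-\sqrt{\tfrac{Q}{1+s}}\,(\sqrt s\,G+N_1).
\]
This pair has covariance $K_r$, and $I(X;J)=C(s)$. The strict inequalities of Lemma \ref{le:code} are met by reducing $r,P,Q$ slightly, which changes the rates arbitrarily little. Let $M\in\{0,\dots,L-1\}$ be independent of $G$, with $H(M)$ just below $C_0-C(s)$, and let $V=(X,M)$. Then
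\[
I(V;M,J,U)-I(V;Z)=H(M)+I(X;J)+I(X;U|J)-I(X;Z),
\]
which is arbitrarily close to $C_0+f(r)$. This proves the formula for $C_s^\infty$.

For finite $a$, the relay clips $J$ to $[-1/\delta,1/\delta]$, rounds it to a multiple of $L\delta$, and adds $\delta M$. The result $J_\delta$ is finite-valued, determines $M$, and tends to $J$ in mean square as $\delta\to0$. For fixed $\delta$, $Y/a\to J_\delta$ as $|a|\to\infty$, so $H(J_\delta|Y)\to0$. Hence
\[
\liminf_{|a|\to\infty} I(V;Y)\ge I(V;J_\delta,U)=H(M)+I(X;J_\delta,U).
\]
By lower semicontinuity, the last term has lower limit at least $I(X;J,U)$ as $\delta\to0$.

The eavesdropper's output $Z_\delta$ satisfies
\[
I(V;Z_\delta)\le C\big(E(X+J_\delta)^2/\nu\big)-I(J_\delta;Z_\delta|V).
\]
Lower semicontinuity for each value of $V$ and Fatou's lemma bound the upper limit of the right side by $I(X,J;Z)-I(J;Z|X)=I(X;Z)$. Lemma \ref{le:code} now gives the limit in (\ref{cap}).
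\end{IEEEproof}

\begin{remark}
The choice $r=0$ forwards $C_0$ nats and jams with independent Gaussian noise. A correlation $-r$ costs the link only $I(X;J)=O(r^2)$, while it lowers the eavesdropper's received power to first order in $r$. This is why the maximizer is positive.
\end{remark}

PDF and NF use the source-relay link only as a bit pipe. No scheme of that kind attains (\ref{cap}) when $\nu\ge1$, whatever its codebooks.

\begin{corollary}
Let $\nu\ge1$ and $S\ge1/3$. Replacing the source-relay link by a noiseless pipe of rate $C_0$ strictly decreases $C_s^\infty$.
\end{corollary}

\begin{IEEEproof}
Let $M$ be the content of the pipe, and include it in $A$. Then (\ref{red2}), with $m=1$ and $\mu=\nu$, gives
\[
nR\le nC_0+I(X;U|J,M)-I(X;Z|M)+o(n).
\]
Let $r^*$ maximize $f$. Appendix \ref{ap:out} shows that $\Lambda_\nu(K_{r^*})\succ0$. Since $e^{2f}$ is a nonconstant rational function, any $r$ slightly below $r^*$ has both $\Lambda_\nu(K_r)\succ0$ and $f'(r)>0$.

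Given $M$, the inputs $X$ and $J$ are independent. Apply Lemma \ref{le:ext} at $K_r$ to their centered conditional laws, whose Gram matrices are diagonal. Averaging over $M$ gives $R\le C_0+f(r)-rf'(r)<C_0+f(r^*)$.
\end{IEEEproof}

\section{Finite Relay-Destination Gain: Outer and Inner Bounds}\label{sec:fin}

We now keep $a\neq1$ finite. Put $\Pi=\min(P,Q)$, $\bar\nu=\max(1,\nu)$, and
\begin{equation}
\Csrc=C_0+\tfrac12\log\bar\nu,\qquad \Cmac=\tfrac12\log\big((1-a)^2\Pi\big).
\end{equation}
These are the two cut values at high SNR. The first is the capacity of the source-relay link plus the limiting secrecy capacity of the direct link with a silent relay. The second is the rate obtained when the source and relay cooperate fully and place a null at the eavesdropper.

\begin{theorem}\label{th:out2}
For all powers,
\begin{equation}\label{miso}
C_s\le\tfrac12\log\big((1-a)^2\Pi+1+\nu\max(1,a^2)\big).
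\end{equation}
If $a^2\bar\nu\ge1$, then also
\begin{equation}\label{half}
2C_s\le\Csrc+\tfrac12\log\big((1+|a|)^2(\Pi+1+\bar\nu)\big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{ap:out2}. The bound (\ref{half}) is the sum of two inequalities. The relay's randomness that is unknown to the source enters one as a gain and the other as a loss.
\end{IEEEproof}

\begin{definition}
In the \emph{high-SNR limit}, $a$ and $\nu$ are fixed, $\Pi\to\infty$, and $S\ge\Pi^\alpha$ for some fixed $\alpha>0$. The ratio $P/Q$ is arbitrary.
\end{definition}

\begin{theorem}\label{th:in2}
For Lebesgue-almost every $a$ and every $\nu$, in the high-SNR limit,
\[
C_s\ge\min\Big\{\Cmac,\ \frac{\Csrc+\Cmac}{2}\Big\}-o(1).
\]
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{ap:in2}. The signal has three layers. The coarsest and finest are shared with the relay and are cancelled at the eavesdropper. The middle layer is a $q$-ary digit that the relay never learns but masks with a random digit of its own. The two digits add at the eavesdropper and interleave almost perfectly at the destination. This saves $2\log q$ on the link and costs $\log q$ in rate.
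\end{IEEEproof}

For $a<0$ we have $1+|a|=|1-a|$, so Theorems \ref{th:out2} and \ref{th:in2} meet.

\begin{theorem}\label{th:avg}
For every $\nu$ and almost every $a\le-1/\sqrt{\bar\nu}$, in the high-SNR limit,
\begin{equation}
C_s=\min\Big\{\Cmac,\ \frac{\Csrc+\Cmac}{2}\Big\}+o(1).
\end{equation}
\end{theorem}

\begin{remark}
The condition $a^2\bar\nu\ge1$ means that $|a|\ge1$ or $|h_{r,d}|\ge|h_{r,e}|$. For almost every positive $a$ satisfying it, our bounds differ by at most $\frac12\log\frac{1+a}{|1-a|}+o(1)$. We do not determine the constant term in that case.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}
In the linear network of \cite{ASCP}, the source, destination and eavesdropper are at positions $0$, $1$ and $1.5$. All powers are one and the path-loss exponent is two. As the relay approaches the destination, $a\to\infty$ and $(S,P,Q,\nu)\to(1,1,9,9/4)$. At the limiting point, the Gaussian NF and PDF rates of \cite{ASCP} are $0.439$ and $0.735$ bit. Forwarding together with independent jamming gives $0.939$ bit. By Theorem \ref{th:cap}, the secrecy capacity is $0.975$ bit, attained at $r\approx0.203$.
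\end{example}

\begin{example}
Let $P=Q\to\infty$, with $\nu$ fixed and $S\ge1/3$. The maximizer of $f$ tends to $1/3$, and
\[
C_s^\infty=C_0+\tfrac12\log\tfrac{16P}{27}+o(1).
\]
Independent Gaussian jamming gives $P/2$ in place of $16P/27$, a loss of $0.123$ bit.
\end{example}

\begin{example}
Let $P=Q$, $S=\sqrt P$ and $\nu\le1$, so that no secrecy is possible without the relay. For almost every $a\le-1$, Theorem \ref{th:avg} gives
\[
C_s=\tfrac38\log P+\tfrac12\log(1+|a|)+o(1),
\]
although the source-relay link carries only $\frac14\log P+o(1)$.
\end{example}

\section{Conclusions}\label{sec:con}

For an eavesdropper confined to the second orthogonal channel, we have found the secrecy capacity with a noiseless relay-destination link under (\ref{cond}) and $S\ge1/3$. It is achieved by decoding one layer and amplifying another. For a finite relay-destination gain and almost every $a\le-1/\sqrt{\bar\nu}$, we have found the capacity in the high-SNR limit to within a vanishing gap.

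Several cases remain open. For $S<1/3$ we have the outer bound (\ref{out}), but have not shown it to be tight in general. An eavesdropper stronger than the destination is not covered by Theorem \ref{th:cap} when the relay is too weak to satisfy (\ref{cond}). The high-SNR constant is not determined for $a>-1/\sqrt{\bar\nu}$. Finally, our outer bounds remain valid if the source-relay link is also overheard, but our inner bounds do not address that case.

\appendices

\section{Proof of Lemma \ref{le:ext}}\label{ap:ext}

Let $\tau=1/\nu\le1$. Let $p_1,p_2$ be the diagonal entries of $K^{-1}$, and put $u=K\one$ and $v=\one^TK\one$. For a Gaussian pair with covariance $K$, the two conditional variances are $1/p_1$ and $1/p_2$, and the sum has variance $v$. In particular,
\begin{equation}\label{pv}
p_1v\ge1,\qquad p_2v\ge1 .
\end{equation}

\subsection{An integral bound}

Let $Z_t=t(X+J)+\beta_t$, where $\beta_t$ is an independent standard Brownian motion in $\mathbb R^n$. We have $I(X;Z_\tau)=I(X,J;Z_\tau)-I(J;Z_\tau|X)$. Proposition \ref{pr:immse} and its conditional form therefore give
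\begin{equation}\label{int}
2\Phi_\nu=\int_0^1\mmse(X|J,Z_t)\,dt+\int_0^\tau\big[\mmse(J|X,Z_t)-\mmse(X+J|Z_t)\big]dt .
\end{equation}
Define a pair of vectors $\xi_t=(\xi_{1,t},\xi_{2,t})^T$ by
\[
\xi_t=K^{-1}\binom XJ-\one\beta_t=(K^{-1}+t\one\one^T)\binom XJ-\one Z_t .
\]
The vector $\xi_{1,t}-(p_1+t)X$ is a function of $(J,Z_t)$, and $\xi_{2,t}-(p_2+t)J$ is a function of $(X,Z_t)$. Also, $u^T\xi_t=(1+tv)(X+J)-vZ_t$. Hence
\begin{gather}
\mmse(X|J,Z_t)\le\frac{\mmse(\xi_{1,t}|Z_t)}{(p_1+t)^2},\qquad
\mmse(J|X,Z_t)\le\frac{\mmse(\xi_{2,t}|Z_t)}{(p_2+t)^2},\label{drop}\\
\mmse(X+J|Z_t)=\frac{\mmse(u^T\xi_t|Z_t)}{(1+tv)^2}.\nonumber
\end{gather}

The Gram matrix of $\xi_t$ is $\Xi_t=K^{-1}\Sigma K^{-1}+nt\one\one^T$. Let $\Theta_t$ be the Gram matrix of $\theta_t=E[\xi_t|Z_t]$. With $e_1,e_2$ the standard basis of $\mathbb R^2$, put
\[
G_t=\frac{e_1e_1^T}{(p_1+t)^2}+1_{\{t<\tau\}}\Big[\frac{e_2e_2^T}{(p_2+t)^2}-\frac{uu^T}{(1+tv)^2}\Big],\qquad H_t=\int_t^1G_s\,ds .
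\]
Then (\ref{int}) yields
\begin{equation}\label{tr}
2\Phi_\nu\le\int_0^1\tr(G_t\Xi_t)\,dt-\int_0^1\tr(G_t\Theta_t)\,dt .
\end{equation}

\subsection{The first integral}

Direct integration, and differentiation of $g_\nu$, show that
\[
H_0=\frac{e_1e_1^T}{p_1(p_1+1)}+\frac{\tau e_2e_2^T}{p_2(p_2+\tau)}-\frac{\tau uu^T}{1+\tau v}=K\Lambda_\nu(K)K .
\]
Thus the first integral in (\ref{tr}) is affine in $\Sigma$, with linear part $\tr(\Lambda_\nu(K)\Sigma)$.

To find its constant, let the coordinates of $(X,J)$ be i.i.d.\ $\mathcal N(0,K)$. Computing covariances shows that $\xi_{1,t}$ is then independent of $(J,Z_t)$, and $\xi_{2,t}$ of $(X,Z_t)$. So $\Theta_t=0$ and (\ref{drop}) holds with equality. The first integral therefore equals $2ng_\nu(K)$ at $\Sigma=nK$. It follows that it is twice the right side of (\ref{ext}) for every $\Sigma$.

\subsection{The second integral is nonnegative}

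We first show that $H_t\succeq0$ on $[0,1]$. This is clear for $t\ge\tau$. For $t<\tau$, we have $H_t=\operatorname{diag}(d_1,d_2)-d_3uu^T$, where
\[
d_1=\frac{1-t}{(p_1+t)(p_1+1)},\quad d_2=\frac{\tau-t}{(p_2+t)(p_2+\tau)},\quad d_3=\frac{\tau-t}{(1+tv)(1+\tau v)} .
\]
This matrix is positive semidefinite if and only if $d_3(u_1^2/d_1+u_2^2/d_2)\le1$, that is,
\[
u_1^2(p_1+1)\,\frac{\tau-t}{1-t}\,\frac{p_1+t}{1+tv}+u_2^2(p_2+\tau)\,\frac{p_2+t}{1+tv}\le1+\tau v .
\]
The inequality holds at $t=0$ because $\Lambda_\nu(K)\succeq0$. Each fraction on the left is positive and nonincreasing in $t$, by $\tau\le1$ and (\ref{pv}). It therefore holds for all $t<\tau$.

Next, let $\mathcal F_t=\sigma(Z_s:s\le t)$. The endpoint $Z_t$ is sufficient for $(X,J)$, and $\xi_t$ is a function of $(X,J,Z_t)$, so $\theta_t=E[\xi_t|\mathcal F_t]$. For $s<t$, the increment $\xi_t-\xi_s=-\one(\beta_t-\beta_s)$ has mean zero and is independent of $\mathcal F_s$. Hence $\theta_t$ is a square-integrable martingale, and $0\preceq\Theta_s\preceq\Theta_t$. By Fubini's theorem,
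\[
\int_0^1\tr(G_t\Theta_t)\,dt=\tr(H_0\Theta_0)+\int_0^1\tr(H_t\,d\Theta_t)\ge0 .
\]
Together with (\ref{tr}), this proves the lemma.

\section{Proof of Theorem \ref{th:out}}\label{ap:out}

Condition (\ref{cond}) gives $\nu+Q>1$, and hence $f(0)>0\ge f(1)$. Also $f'(0)>0$. Any maximizer $r$ is therefore interior. Put $K=K_r$ and
\begin{gather*}
\kappa=r\sqrt{PQ},\qquad x=\kappa/Q,\qquad y=\kappa/P,\qquad \varepsilon=1-xy=1-r^2,\\
D_1=1+P\varepsilon,\qquad D_2=\nu+Q\varepsilon,\qquad D=\nu+P+Q-2\kappa .
\end{gather*}
Then
\begin{gather}
D=D_2+P(1-y)^2=D_1+\nu-1+Q(1-x)^2,\label{D}\\
\Lambda_\nu(K)=\frac1{D_1}\binom1x\binom1x^{T}+\frac1{D_2}\binom y1\binom y1^{T}-\frac{\one\one^T}{D}.\label{Lam}
\end{gather}
The equation $f'(r)=0$ says that this matrix is diagonal:
\begin{equation}\label{stat}
\frac{x}{D_1}+\frac{y}{D_2}=\frac1D .
\end{equation}
Since $r^2=xy$, the claim $r\le\frac12$ will follow from $x+y\le1$. By (\ref{stat}) and $D\ge D_2$, the latter holds whenever $D\ge D_1$.

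\subsection{The case $\nu\ge1$}

By (\ref{D}), $D\ge D_1$, so $r\le\frac12$. Both diagonal entries of (\ref{Lam}) are then positive, and hence $\Lambda_\nu(K)\succ0$. Lemma \ref{le:ext} and the power constraints give $\Phi_\nu(X,J)\le nf(r)$.

Apply Lemma \ref{le:red} with $m=1$ and $\mu=\nu$. Since $I(W;O)=I(W;Z)=o(n)$ and $I(A;O)\ge I(X;Z)$, we obtain (\ref{out}).

\subsection{The case $\nu<1$: choice of the extra observation}

Put $w=1-y$ and $\Gamma=\nu+Q-\kappa$. By (\ref{stat}), $y<D_2/D\le1$, so $0<w<1$. We have $D_2=\Gamma+\kappa w$ and $D=\Gamma+Pw$, and hence $D_2-yD=w\Gamma$. Thus (\ref{stat}) becomes
\begin{equation}\label{stat2}
xD_2D=w\Gamma D_1,
\end{equation}
and in particular $\Gamma>0$. Define
\[
\phi(m)=\nu+(m-1)D_2/w-m^2,
\]
so that $\phi(1)<0$. We claim that $x+y\le1$, and that $\phi$ has a root $m>1$ with $mx\le1$.

Suppose first that $x\le1/\sqrt Q$. Then $Q(1-x)^2\ge(\sqrt Q-1)^2\ge1-\nu$, so $D\ge D_1$ and $x+y\le1$. Also $\varepsilon\ge w$, so $D_2/w\ge\nu+Q$. Hence
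\[
\phi(\sqrt Q)\ge\sqrt Q\,\big(\nu-1+(\sqrt Q-1)^2\big)\ge0,
\]
and there is a root in $(1,\sqrt Q]$.

Suppose instead that $x>1/\sqrt Q$. Then
\[
xD_2=x\Gamma+Qx^2w>x\Gamma+w .
\]
If $x\ge w$, this and (\ref{stat2}) would give $(\Gamma+1)D<\Gamma D_1\le\Gamma(1+D)$, contradicting $D>\Gamma$. So $x<w$, that is, $x+y<1$. Next, (\ref{stat2}) and $w<xD_2$ give
\[
xD_2(\Gamma+Pw)\le\Gamma(w+Pw)<\Gamma(xD_2+Pw),
\]
whence $xD_2<\Gamma$. It follows that $(1-x)D_2>D_2-\Gamma=Qxw$. Therefore $\phi(1/x)>Q-1/x^2>0$, and there is a root in $(1,1/x)$. This proves the claim.

\subsection{The case $\nu<1$: the criterion of Lemma \ref{le:ext}}

Fix such a root $m$. Let $K'$ be the covariance of $(X,J/m)$ when $(X,J)$ has covariance $K$. We show that $\Lambda_1(K')\succeq0$.

Use primes for the quantities defined above, evaluated at $K'$ with noise variance $1$. Then $Q'=Q/m^2$, $\kappa'=\kappa/m$, $x'=mx\le1$ and $y'=y/m<1$, while $\varepsilon$ and $D_1$ are unchanged. With $\zeta=(m-y)/w\ge1$, the equation $\phi(m)=0$ and (\ref{D}) give
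\[
m^2D_2'=\zeta D_2,\qquad m^2D'=\zeta(D_2+\zeta Pw^2).
\]
Using (\ref{stat2}), we obtain
\[
\frac1{D'}-\frac{y'}{D_2'}=\frac{mw\Gamma}{D_2(D_2+\zeta Pw^2)}\le\frac{mw\Gamma}{D_2D}=\frac{x'}{D_1}.
\]
Multiply by $D'$ and use the primed form of (\ref{D}). Since $D_1,D_2'\ge1$ and $(1-x')^2,(1-y')^2\le\varepsilon$,
\begin{equation}\label{br}
1\le x'+y'+\kappa'\Big[\frac{(1-x')^2}{D_1}+\frac{(1-y')^2}{D_2'}\Big]\le x'+y'+2\varepsilon\kappa' .
\end{equation}

Now $\one=c_1\binom1{x'}+c_2\binom{y'}1$, with $c_1=(1-y')/\varepsilon$ and $c_2=(1-x')/\varepsilon$. By (\ref{Lam}) and the Cauchy--Schwarz inequality, $\Lambda_1(K')\succeq0$ if $c_1^2D_1+c_2^2D_2'\le D'$. Expanding $D'=1+\one^TK'\one$ in these two vectors gives
\begin{align*}
D'-c_1^2D_1-c_2^2D_2'&=1-c_1^2-c_2^2+2c_1c_2\varepsilon\kappa'\\
&=c_1c_2\,\big(x'+y'+x'y'-1+2\varepsilon\kappa'\big).
\end{align*}
This is nonnegative by (\ref{br}), as required.

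\subsection{The case $\nu<1$: conclusion}

Let $\lambda=(m-1)w/D_2$ and $\tilde U=X+\tilde N/\sqrt\lambda$, with $\tilde N$ an independent standard Gaussian vector. Put
\[
O=\big(Z+(m-1)\tilde U\big)/m .
\]
Because $\phi(m)=0$, this is $X+J/m$ plus Gaussian noise of unit variance. Moreover, $I(W;O)\le I(W;Z)+I(X;\tilde U|Z)$. Lemma \ref{le:red} gives
\begin{equation}\label{psi}
nR\le nC_0+\Psi+o(n),\qquad \Psi=\Phi_1(X,J/m)+I(X;\tilde U|Z).
\end{equation}

We bound the first term of $\Psi$ by Lemma \ref{le:ext} at $K'$. The second term is at most $nC(\lambda E\|X-cZ\|^2/n)$, where $c=Pw/D$, and we bound the concave function $C$ by its tangent at the argument obtained for $\Sigma=nK$. The result is $\Psi\le\ell(\Sigma)$ for all laws of $(X,J)$, where $\ell$ is affine with positive semidefinite gradient. Equality holds for i.i.d.\ $\mathcal N(0,K)$ inputs.

Since $I(X;O)\le I(X;Z)+I(X;\tilde U|Z)$, we also have $\Phi_\nu(X,J)\le\Psi$. This too is an equality for $\mathcal N(0,K)$ inputs. Indeed, $Z$ is then $wX$ plus independent noise of variance $D_2$, so
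\[
(w/D_2)Z+\lambda\tilde U=(mw/D_2)\,O
\]
is a sufficient statistic for $X$.

Consequently $\ell(n\hat K)\ge ng_\nu(\hat K)$ for every $\hat K\succ0$, with equality at $K$. The gradient of $\ell$ is therefore $\frac12\Lambda_\nu(K)$, which is diagonal by (\ref{stat}). As it is also positive semidefinite, the power constraints give $\ell(\Sigma)\le\ell(nK)=nf(r)$. Substituting in (\ref{psi}) proves (\ref{out}).

\section{Proof of Theorem \ref{th:out2}}\label{ap:out2}

Reliability and secrecy give $nR-o(n)\le I(W;Y|Z)\le h(Y|Z)-h(N)$. Bounding $h(Y|Z)$ by both $h(Y-Z)$ and $h(Y-aZ)$ proves (\ref{miso}).

For (\ref{half}), apply Lemma \ref{le:red} with $m=1$ and $\mu=\bar\nu$. Then $I(W;O)\le I(W;Z)=o(n)$, and
\[
I(A;O)=I(J;O)+I(X;O|J)-I(J;O|A).
\]
Since $h(O|J)\ge h(U|J)$, we have $I(X;U|J)-I(X;O|J)\le\frac n2\log\bar\nu$. Given $A$, the signals $O$ and $Y$ are observations of $J$ in noises of variance $\bar\nu$ and $1/a^2\le\bar\nu$. So $I(J;O|A)\le I(J;Y|A)$, and
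\begin{equation}\label{gain}
nR-o(n)\le n\Csrc+I(J;Y|A)-I(J;O).
\end{equation}
We pair this with a second inequality in two ways. Together they prove (\ref{half}).

\subsection{The bound in terms of $P$}

By Fano's inequality,
\begin{equation}\label{loss}
nR-o(n)\le I(A;Y)=I(X,J;Y)-I(J;Y|A).
\end{equation}
Let $J_t$ be $J$ plus independent Gaussian noise of variance $t$. Since $O\to J\to J_t$ is a Markov chain,
\begin{align*}
I(X,J;Y)-I(J;O)&\le I(J;J_t)+I(X,J;Y|J_t)-I(J_t;O)\\
&=I(J;J_t|O)+I(X,J;Y|J_t)\\
&\le nC\big((P+\bar\nu)/t\big)+nC(P+a^2t).
\end{align*}
The last step bounds the conditional entropies by $h(J_t-O)$ and $h(Y-aJ_t)$. Take $t=(P+\bar\nu)/|a|$ and add (\ref{gain}) to (\ref{loss}). This gives
\[
2C_s\le\Csrc+\tfrac12\log\big((1+|a|)^2(P+\bar\nu)\big).
\]

\subsection{The bound in terms of $Q$}

Given $A$, let $(J',O')$ be a copy of $(J,O)$ that is conditionally independent of $(J,Y)$. Then $I(W;O')=o(n)$, so
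\[
nR-o(n)\le I(A;Y|O')\le h(Y-O')-h(N)-I(J;Y|A).
\]
Here
\[
E\|Y-O'\|^2=E\|aJ-J'\|^2+n(1+\bar\nu)\le n\big((1+|a|)^2Q+1+\bar\nu\big).
\]
Adding (\ref{gain}) and dropping $-I(J;O)$ gives
\[
2C_s\le\Csrc+\tfrac12\log\big((1+|a|)^2Q+1+\bar\nu\big).
\]

\section{Proof of Theorem \ref{th:in2}}\label{ap:in2}

Throughout this appendix, we use Lemma \ref{le:code} with $s=0$.

\subsection{Reducing the link rate}

\begin{lemma}\label{le:bin}
In Lemma \ref{le:code}, let $V$ be finite-valued, and let $T$ be a function of $V$ that is also a function of $M$. Then the required link rate $H(M)$ may be replaced by
\[
R_0=H(M)-H(T|Y)-H(M|V,Z).
\]
\end{lemma}

\begin{IEEEproof}
Take $d$ i.i.d.\ copies of all variables. By the Slepian--Wolf theorem, there is a function $F_1$ of $T^d$ with
\[
H(F_1)=dH(T|Y)+o(d),\qquad H(T^d|Y^d,F_1)=o(d).
\]
By privacy amplification, there is a function $F_2$ of $M^d$ with
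\[
H(F_2)=dH(M|V,Z)+o(d),\qquad I(F_2;V^d,Z^d)=o(d).
\]
For both facts see \cite{BB,YAG}. Let $F=(F_1,F_2)$. Since $F$ is a function of $M^d$ and $F_1$ is a function of $V^d$, we have $H(M^d|F)=dR_0+o(d)$. Moreover,
\begin{align*}
H(V^d|Z^d,F)&\ge dH(V|Z)-dH(T|Y)-o(d),\\
H(V^d|Y^d,F)&\le dH(V|T,Y)+o(d)=dH(V|Y)-dH(T|Y)+o(d).
\end{align*}
Subtracting gives
\[
I(V^d;Y^d|F)-I(V^d;Z^d|F)\ge d\,[I(V;Y)-I(V;Z)]-o(d).
\]
Now apply Lemma \ref{le:code} to blocks of length $d$, time sharing among the conditional laws given $F$ with the probabilities of $F$. The average powers are unchanged.
\end{IEEEproof}

\subsection{Choice of the scale}

We may assume $\alpha<1$. Fix a small $\eta>0$. For almost every $a$, the continued fraction of $a$, with partial quotients $a_k$ and convergents $p_k/q_k$, has the following classical properties \cite{Bill}:
\begin{enumerate}
\item $p_k$ and $q_k$ are coprime, and $|a-p_k/q_k|\le1/(a_{k+1}q_k^2)$;
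\item $\frac1k\log q_k$ tends to a positive constant;
\item for each $c$, the indices with $a_k\ge c$ have a positive limiting frequency.
\end{enumerate}
By the third property, for any $\gamma>0$ and all large $k$, the interval $[k,(1+\gamma)k]$ contains an index whose next partial quotient is at least $1/\eta$. Hence, for all large $\Pi$, there are coprime $p,q$ with
\begin{equation}\label{pq}
|aq-p|\le\eta/q,\qquad \Pi^{1-\alpha/2}\le q^4\le\Pi^{1-\alpha/4}.
\end{equation}

We use the construction below both for this pair and for $(p,q)=(0,1)$. In either case, define $\Delta$ by
\[
q^2\Delta^2=(1-\eta)|1-a|\sqrt\Pi,
\]
so that $\Delta\to\infty$. The symbols $\approx$, $\lesssim$ and $\gtrsim$ allow additive errors that vanish when first $\Pi\to\infty$ and then $\eta\to0$. In particular, $\log(q^2\Delta^2)\approx\Cmac$.

\subsection{Signals}

Take the following independent random variables:
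\begin{itemize}
\item $i$, a finitely supported integer with $Ei^2\le\Delta^2$ and $H(i)\approx\frac12\log(2\pi e\Delta^2)$, obtained by rounding and truncating a Gaussian;
\item $k$ and $l$, uniform on $\{0,\dots,q-1\}$, where $l$ is private to the relay;
\item $j$, uniform on $\{0,\dots,L-1\}$, where $L=\lceil1/\eta\rceil$;
\item $u$, uniform on $\eta\mathbb Z\cap[2\eta\Delta,(1-2\eta)\Delta]$;
\item $u'$, uniform on $\eta\mathbb Z\cap[0,\eta\Delta]$ if $\nu>1$, and zero if $\nu\le1$.
\end{itemize}
Put
\[
V=q^2\Delta i+q\Delta k+u,\qquad V'=q^2\Delta j+q\Delta k+u',\qquad M=(i-j,\ u-u').
\]
The value of $V$ determines $(i,k,u)$, and $J_0=(V-V')/(a-1)$ is a function of $M$. The inputs are
\[
X=V'-J_0,\qquad J=J_0+q\Delta l .
\]
Both have root mean square at most $(1-\eta)\sqrt\Pi\,(1+o(1))$, so the power constraints hold for large $\Pi$. The outputs are
\begin{align}
Y&=V+aq\Delta l+N=\Delta b+u+e+N,\label{Y}\\
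Z&=q\Delta(qj+k+l)+u'+\sqrt\nu N_e,\label{Z}
\end{align}
where $b=q^2i+qk+pl$ and $e=(aq-p)\Delta l$. For both choices of $(p,q)$, we have $|e|\le\eta\Delta$.

We will use one elementary estimate. Suppose $\tilde u$ is uniform on the points of $\eta\mathbb Z$ in an interval of length $\ell\to\infty$, and $\tilde N$ is Gaussian with fixed variance at least one. Then
\begin{equation}\label{flat}
h(\tilde u+\tilde N)\approx\log\ell .
\end{equation}
The lower bound holds because the density is at most $(1+\eta)/(\ell-\eta)$. The upper bound follows by taking the cross entropy with a density that is constant on the interval and has Gaussian tails.

\subsection{Secrecy rate}

By (\ref{Z}), $Z$ depends on $V$ only through $qj+k+l$. This sum takes at most $q(L+1)$ values, and given $k$ it is uniform on $qL$ values. Hence $I(V;Z)\le\log(1+1/L)\le\eta$.

Since $p$ and $q$ are coprime, $b$ determines $l$, and then $k$, $i$ and $e$. Thus $H(b)=H(i)+2\log q$ and $h(Y|b)=h(u+N)$. Also $(u+e)/\Delta\in[\eta,1-\eta]$, so
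\[
\big|\lfloor Y/\Delta\rfloor-b\big|\le|N|/(\eta\Delta).
\]
An integer-valued variable whose mean absolute value vanishes has vanishing entropy. Therefore $H(b|Y)\to0$, and
\[
h(Y)=H(b)-H(b|Y)+h(Y|b)\approx H(i)+2\log q+\log\Delta .
\]
By (\ref{Y}), $h(Y|V)\le\log q+h(N)$. We conclude that
\begin{equation}\label{rate}
I(V;Y)-I(V;Z)\gtrsim\log(q\Delta^2)\approx\Cmac-\log q .
\end{equation}

\subsection{Link rate}

The maximum entropy bound for integer variables gives
\[
H(i-j)\le\tfrac12\log\big(2\pi e((\Delta+L)^2+\tfrac1{12})\big)\approx\tfrac12\log(2\pi e\Delta^2).
\]

If $\nu\le1$, take $T=u$ in Lemma \ref{le:bin}. Since $u$ is independent of $b$,
\[
R_0\le H(i-j)+I(u;Y|b)=H(i-j)+h(u+N)-h(N)\lesssim2\log\Delta .
\]

If $\nu>1$, take $T$ constant. Then $H(u-u')\lesssim\log(\Delta/\eta)$. Given $V$, the variable $M$ is equivalent to $(j,u')$. Conditioning further on $(j,l)$ and using (\ref{flat}), we obtain
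\[
H(M|V,Z)\ge H(u'|u'+\sqrt\nu N_e)\approx\log(1/\eta)+\tfrac12\log(2\pi e\nu).
\]
Hence $R_0\lesssim2\log\Delta-\frac12\log\nu$. In both cases,
\begin{equation}\label{link}
R_0\lesssim\Cmac-\tfrac12\log\bar\nu-2\log q .
\end{equation}

\subsection{Time sharing}

Use the pair in (\ref{pq}) for a fraction $\theta$ of the time and $q=1$ otherwise. Let $\epsilon>0$ bound the errors in (\ref{rate}) and (\ref{link}). The average link rate is below $C_0$ if
\[
2\theta\log q=\max\{0,\ \Cmac-\Csrc+2\epsilon\}.
\]
The right side is at most $\frac{1-\alpha}2\log\Pi+O(1)$, so (\ref{pq}) ensures $\theta\le1$ for large $\Pi$. The resulting secrecy rate is at least
\[
\Cmac-\theta\log q-\epsilon\ \ge\ \min\Big\{\Cmac,\ \frac{\Csrc+\Cmac}{2}\Big\}-2\epsilon .
\]
Letting $\Pi\to\infty$ and then $\eta\to0$ proves the theorem.

\end{document}
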